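# Packet Scheduling with Learning and Arbitrary Deadlines: At and Below the Golden Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A router must choose one pending packet in each time slot, and it learns what a packet is worth only by sending it. With known weights, the best deterministic competitive ratio is the golden ratio $\Phi$. With $K$ packet types of unknown mean weight, Genalti, Azize and Perchet (2026) obtained $\Phi$-regret $\widetilde O(\sqrt{KT})$ when every packet expires within three slots, and left general deadlines open. We solve this problem. Our deterministic algorithm has $\Phi$-regret $O(\sqrt{KT\log T})$ for arbitrary deadlines and adaptive arrivals, which is optimal up to the logarithm under sub-Gaussian noise. We then obtain the same regret at the smaller ratio $\Phi-6^{-K}/30$. Thus every finite number of types allows a ratio below $\Phi$ on all instances, which is new even for known weights. The best achievable ratio is $\Phi-2^{-\Theta(K)}$. For bounded rewards and fixed $K$, the $\Phi$-regret is polylogarithmic in $T$. All upper bounds follow from one inequality that charges the scheduler only for its uncertainty about the packets it sends.

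## 1. Introduction

In *Online Packet Scheduling with Deadlines* (OPSD), weighted packets arrive over time at a link that transmits one packet per slot. A packet that misses its deadline is lost, and the goal is to maximize the transmitted weight. The model is due to Hajek (2001) and Kesselman et al. (2004). Hajek showed that no deterministic algorithm has competitive ratio below $\Phi=(1+\sqrt5)/2$. A matching algorithm was found nearly two decades later by Veselý, Chrobak, Jeż and Sgall (2022).

Genalti, Azize and Perchet (2026) introduced a learning version, $K$-OPSD. Each packet has one of $K$ types, and sending it reveals a noisy sample of the mean weight of that type. Performance is measured by the *$\alpha$-regret*: the optimal gain minus $\alpha$ times the gain of the algorithm. Their deterministic algorithms need very short deadlines. They reach ratio $\Phi$ when packets live for at most three slots, and the optimal ratio $\theta_K<\Phi$ when packets live for at most two. Their first open problem is a tight $\Phi$-regret bound for general instances.

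Long deadlines create a specific obstacle. A $\Phi$-competitive scheduler justifies its current choice by the value of the packets it leaves in the buffer. If many of them have a poorly known type, one estimation error can affect many decisions before any feedback corrects it. We therefore ask:

> *With arbitrary deadlines, can a deterministic scheduler learn the weights at the bandit rate and still reach, or beat, the golden ratio?*

We show that it can do both.

**Motivating Example.** A notification service receives large batches of messages from $K$ campaigns with unknown click rates. Some messages expire in seconds and others in hours. Thousands of messages from an untested campaign may be waiting at once, so guarantees for two or three slots do not apply.

### 1.1 Existing Results and Summary of Contributions

Table 1 lists the deterministic guarantees. Throughout, $\alpha_K:=\Phi-6^{-K}/30$.

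| Deadlines | Ratio with $K$ known weights | Regret with $K$ unknown means |
|---|---|---|
| 2-bounded | $\theta_K$ (Genalti et al., 2026) | $R_{\theta_K,T}=\widetilde O(\sqrt{KT})$ (Genalti et al., 2026) |
| 3-bounded | $\Phi$ | $R_{\Phi,T}=\widetilde O(\sqrt{KT})$ (Genalti et al., 2026) |
| Arbitrary, earlier work | $\Phi$ (Veselý et al., 2022) | open |
| **Arbitrary, this paper** | $\alpha_K<\Phi$ | $R_{\alpha_K,T}=O(\sqrt{KT\log T})$ |

*Table 1. Deterministic upper bounds for general $K$. An instance is $s$-bounded if each packet is available for at most $s$ slots.*

- We give a scheduler that knows only an interval around each weight. Its $\Phi$-regret is at most 14 times the total width of the intervals of the packets it sends (Theorem 3.1).
- This yields $\Phi$-regret $O(\sqrt{KT\log T})$ in $K$-OPSD (Theorem 3.2). It also covers linear rewards (Corollary 3.3), another direction proposed by Genalti et al.
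- We lower the ratio to $\alpha_K$ at the same regret rate (Theorem 4.1). For bounded rewards, the $\Phi$-regret becomes polylogarithmic in $T$ (Corollary 4.2).
- Standard constructions show that the regret rate is tight up to the logarithm, and that the gain over $\Phi$ must be exponentially small in $K$ (Proposition 4.3).

Genalti et al. also obtain ratio $e/(e-1)$ for arbitrary deadlines by randomizing. That guarantee requires an adversary who cannot predict the next decision.

**Earlier ideas used here.** From Veselý et al. (2022) we take substitute weights, an index that mixes a weight with its substitute, and the device of shortening deadlines and raising weights. Crediting $1/\Phi$ of a backup plan in the potential is also their idea. Our floor is a variant of the slot levels of Englert and Westermann (2012). Optimistic indices go back to the bandit literature (Auer et al., 2002a), and Levy et al. (2024) use both upper and lower confidence bounds in a competitive analysis of paging. Our scheduling proof is self-contained, and with exact weights it gives a short proof of the theorem of Veselý et al.

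## 2. Setting and Technical Tools

There are slots $1,\dots,T$. A packet $q$ has an arrival time, a deadline $d_q\le T$ and a weight $w_q\in[0,1]$. It can be sent in any slot from its arrival to its deadline, and each slot carries at most one packet. Let $W_{\rm ALG}$ be the total weight sent by the algorithm. Let $W_{\rm OPT}$ be the largest weight of any schedule of the packets that arrived. We write $x^+=\max\{x,0\}$.

### 2.1 Learning the Weights

In $K$-OPSD, each packet shows a type $i\in[K]$, and its weight is the unknown mean $\mu_i$ of that type. Sending it gives an independent reward from a 1-sub-Gaussian distribution that depends only on the type. This includes rewards in $[0,1]$ and unit-variance Gaussian rewards. Arrivals may depend on the entire history. We assume $2\le K\le T$.

**$\alpha$-Regret.** A packet is chosen before its reward is drawn, so the expected total reward equals $\mathbb E[W_{\rm ALG}]$. We define
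$$R_{\alpha,T}=\mathbb E[W_{\rm OPT}]-\alpha\,\mathbb E[W_{\rm ALG}].$$

**Confidence Bounds.** Let $\Lambda=\ln(2KT^2)$. Each type starts with the interval $[L_i,U_i]=[0,1]$. After its $n$-th sample, we intersect this interval with $[\widehat\mu_i-\sqrt{2\Lambda/n},\ \widehat\mu_i+\sqrt{2\Lambda/n}]$, where $\widehat\mu_i$ is the empirical mean. If the intersection is empty, we keep the old interval.

**The Interval Model.** Our scheduler does not use types directly. In round $t$ it receives an interval $[L_{q,t},U_{q,t}]\subseteq[0,1]$ for every pending packet $q$. The intervals are *valid* if each contains the corresponding $w_q$.

### 2.2 Plans, Substitutes and the Floor

The scheduler keeps a buffer $B$. Each $q\in B$ has a *planning weight* $v_q$, an *optimistic weight* $u_q\ge v_q$, and a width $b_q=u_q-v_q$. The scheduler may shorten deadlines, and from now on $d_q$ denotes the current deadline. For a set $S$ of packets and a level $\tau\in(0,1]$, let $S_\tau=\{q\in S:v_q\ge\tau\}$.

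**Plans.** The sets that can be scheduled in slots $t,\dots,T$ are the independent sets of a matroid. By Hall's theorem, if all deadlines are at least $t-1$, its rank is
$$\operatorname{rk}_t(S)=|S|-\max_{t-1\le s\le T}\Big(|\{q\in S:d_q\le s\}|-(s-t+1)\Big).\tag{1}$$
The largest planning weight of a schedulable subset of $S$ is $f_t(S)=\int_0^1\operatorname{rk}_t(S_\tau)\,d\tau$.

**Substitutes.** In round $t$, the *substitute weight* $\rho_q$ is the largest $\tau\in(0,v_q]$ such that $q$ lies in a circuit of $B_\tau$ with respect to $\operatorname{rk}_{t+1}$. It is $0$ if there is no such $\tau$. Equivalently,
$$f_{t+1}(B)-f_{t+1}(B-q)=v_q-\rho_q.\tag{2}$$
A packet with deadline $t$ is a loop of this matroid, so it has $\rho_q=v_q$. Let $\eta=\max_{q\in B}\rho_q$, with $\eta=0$ if $B$ is empty.

**The Floor.** The scheduler stores a nonincreasing function $m(s)$ on the remaining slots, initially zero. We write $m_q=m(d_q)$. In round $t$, define
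$$s_\tau=\max\big(\{t-1\}\cup\{s\ge t:m(s)\ge\tau\}\big),\qquad E_\tau(s)=|\{q\in B_\tau:d_q\le s\}|-s.$$
To *update the floor*, let $s'_\tau$ be the last maximizer of $E_\tau$ on $\{s_\tau,\dots,T\}$, and set
$$m(s)\leftarrow\max\big(\{0\}\cup\{\tau:s'_\tau\ge s\}\big).$$
Informally, $m(s)$ remembers the highest level at which the slots up to $s$ have been full.

## 3. Achieving $\Phi$-No-Regret with Unbounded Slackness

The algorithm takes a target ratio $\alpha>1$ and a *credit function* $C(x)=\int_0^x c(\tau)\,d\tau$, where $1/2\le c\le 2/3$. The density $c$ may change at the start of a round, but only upward. The basic choice is $\alpha=\Phi$ and $c\equiv1/\Phi$. For $q\in B$, define
$$D_q=C(v_q)-C(\rho_q),\qquad I_q=u_q-D_q,\qquad J_q=I_q+2b_q,\qquad z_q=(u_q-m_q)^+-D_q.$$

**Algorithm 1: FLOOR$(\alpha,C)$.** In each round $t$:

1. Add the arriving packets to $B$ with $v_q=0$ and $u_q=1$. For every $q\in B$, set $v_q\leftarrow\max\{v_q,L_{q,t}\}$ and then $u_q\leftarrow\max\{v_q,\min\{u_q,U_{q,t}\}\}$. Update the floor.
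2. If $B$ is empty, end the round. Otherwise compute $\eta$ and all $\rho_q,J_q,z_q$, and choose $p\in\arg\max_q J_q$.
3. **Lazy step.** If $J_p\le m(t)+(\alpha-1)\eta-C(\eta)$, then:
   - if $\eta>0$, send a packet $g\in\arg\max\{z_q:\rho_q=\eta\}$;
   - if $\eta=0$, send nothing.
4. **Leap step.** Otherwise, choose $g\in\arg\max\{z_q:\rho_q\ge\rho_p\}$ and send $p$. If $0<\rho_p<v_p$ and $m_p>m_g+2b_g$, also perform a *hand-over*:
$$d_g\leftarrow d_p,\qquad v_g\leftarrow\max\{v_g,\min\{u_g,m_p\}\}.$$
5. Discard the remaining packets with deadline $t$.

Ties are broken in any fixed way. A hand-over has $m_p>m_g$ and hence $d_g>d_p$. Deadlines therefore only decrease, and the schedule is feasible.

We call $(\alpha,C)$ *admissible* on a run if the following conditions hold after Step 1 of every round.

- **(C1)** $C(x)\le(\alpha-1)x$ for all $x\in[0,1]$.
- **(C2)** $c\ge\alpha-1$ on $(v_q,u_q]$ for every $q\in B$ with $v_q>0$.
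- **(C3)** For all $0\le\rho\le v\le1$ and $b\ge0$, the quantity $X=v-C(v)+C(\rho)+C(\eta)$ satisfies
$$X+3b\ge\alpha\eta\quad\Longrightarrow\quad X+v-\rho\le\alpha v+2b.$$

Roughly, $X$ is the amortized cost of a lazy step, and $X+v-\rho$ is that of a leap. Condition (C3) says that a leap is affordable whenever a lazy step is not.

**Theorem 3.1 (Scheduling with intervals).** *If the intervals are valid and $(\alpha,C)$ is admissible, then on every instance*
$$W_{\rm OPT}\le\alpha\,W_{\rm ALG}+14\sum_{t}\big(U_{p_t,t}-L_{p_t,t}\big),$$
*where the sum is over the rounds in which a packet $p_t$ is sent. The pair $\alpha=\Phi$, $C(x)=x/\Phi$ is always admissible.*

*Proof Idea.* The potential uses some pending packets to cover future slots of the optimum, and takes credit for a backup plan made of other packets. Planning weights only increase, so new observations never destroy this credit. The floor pays in advance for light packets of the optimum.

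If the algorithm sends a backup packet, a matroid exchange supplies a replacement $q$ at a cost governed by $z_q$. When this is too expensive, the hand-over lets us delete $g$ instead and then put $g$ in the place of $p$. Since $p$ maximizes $J$, its width controls all estimation errors of the round. The full proof is in Appendix B.

**Theorem 3.2 ($\Phi$-regret).** *In $K$-OPSD with arbitrary deadlines, FLOOR$(\Phi,x/\Phi)$ with the intervals of Section 2.1 has*
$$R_{\Phi,T}=O\big(\sqrt{KT\log T}\big).$$

The bound does not depend on the length of the deadlines or on the size of the buffer. Since Theorem 3.1 does not mention types, it also applies to structured rewards.

**Corollary 3.3 (Linear rewards).** *Suppose each packet shows a vector $x_q\in\mathbb R^k$, and $w_q=\langle\beta,x_q\rangle\in[0,1]$ for an unknown $\beta$. Assume $\|x_q\|,\|\beta\|\le1$ and conditionally 1-sub-Gaussian noise. Then a deterministic algorithm has $R_{\Phi,T}=O(k\sqrt T\log T)$.*

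## 4. Improving the $\Phi$ Competitive Ratio for Arbitrary Deadlines

### 4.1 Breaking the $\Phi$ Barrier with $K$ Types

With $K$ types, only a bounded number of weight scales are in use. We give slightly more credit on those scales and less credit elsewhere.

Let $\varepsilon=6^{-K}/30$, so that $\alpha_K=\Phi-\varepsilon$. Type $i$ becomes *active* in the first round in which $L_i>0$ and $U_i\le\frac65L_i$. Let $\lambda_i$ be the value of $L_i$ in that round, and permanently *mark* the levels $(\lambda_i,6\lambda_i]$. Set
$$c(\tau)=\begin{cases}1/\Phi+2\varepsilon&\text{if }\tau\text{ is marked},\\ 1/2&\text{otherwise.}\end{cases}$$
The algorithm FLOOR$_K$ runs FLOOR$(\alpha_K,C)$. It supplies the interval $[L_i,U_i]$ for packets of an active type, and $[0,U_i]$ for the others.

**Theorem 4.1 ($\alpha_K$-regret).** *In $K$-OPSD with arbitrary deadlines, FLOOR$_K$ satisfies*
$$\mathbb E[W_{\rm OPT}]\le\Big(\Phi-\frac{6^{-K}}{30}\Big)\mathbb E[W_{\rm ALG}]+O\big(\sqrt{KT\log T}\big).$$
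*If weights are revealed on arrival and take at most $K$ values, then FLOOR$_K$ with exact intervals satisfies $W_{\rm OPT}\le\alpha_KW_{\rm ALG}$.*

The constant in the $O(\cdot)$ is absolute. For bounded rewards, the margin below $\Phi$ absorbs almost all of the cost of learning.

**Corollary 4.2 (Bounded rewards).** *If rewards lie in $[0,1]$, then FLOOR$_K$ with Bernstein confidence intervals has*
$$R_{\Phi,T}=O\big(K6^K\log T+K\log^2T\big).$$

### 4.2 Lower Bounds

The next statement uses known constructions. Part (a) is a quantitative form of the bound of Hajek (2001) and Chin and Fung (2003). Part (b) is the usual bandit argument (Auer et al., 2002b).

**Proposition 4.3.** *Every deterministic algorithm for $K$-OPSD satisfies the following.*

*(a) For fixed $K$ and $1\le\alpha<\Phi-\Phi^{-(K-1)/2}$, its worst-case $\alpha$-regret is $\Omega(T)$, even with known weights.*

*(b) On some instance with unit-variance Gaussian rewards, $R_{\alpha,T}\ge\sqrt{KT}/100$ for every $\alpha\le\Phi$.*

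Hence the infimum of the ratios that admit sublinear regret is $\Phi-2^{-\Theta(K)}$. For each $\alpha\in[\alpha_K,\Phi]$, the deterministic minimax $\alpha$-regret under sub-Gaussian noise is $\widetilde\Theta(\sqrt{KT})$.

## 5. Final Remarks and Future Directions

**Planning needs lower bounds.** Upper bounds decide which packet looks urgent, while lower bounds determine the credit given to the buffer. The only exception is the weight increase in a hand-over, which the analysis pays for immediately. This is why long waiting times do not turn into delayed-feedback losses.

**One hand-over is enough.** The algorithm of Veselý et al. shifts a chain of packets to keep the plan monotone. We let the plan fall below the floor and put the shortfall in the potential. It then suffices to move one packet, the maximizer of $z_q$.

### 5.1 Future Directions

We have not determined the exact ratio for $K$ types and arbitrary deadlines. It lies between $\theta_K$ and $\alpha_K$, and it would be interesting to know whether it equals $\theta_K$. For rewards in $[0,1]$, we also do not know whether the factor $6^K$ in Corollary 4.2 can be removed.

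## Appendix A. Technical Lemmas

Define the *credit* of a set $S$ and the *gap* of the floor by
$$F_t(S)=\int_0^1c(\tau)\operatorname{rk}_t(S_\tau)\,d\tau,\qquad H_t=\sum_{s\ge t}m(s)+\sum_{q\in B}(v_q-m_q)^+-f_t(B).$$

**Lemma A.1 (Floor).** *Step 1 does not decrease the floor and does not increase $H_t$. After it, $m_q\ge\rho_q$ for every $q\in B$. In particular, $m(t)\ge\eta$.*

*Proof.* We first check that $s'_\tau$ is nonincreasing in $\tau$. Let $\tau<\tau'$, and suppose that $s'_{\tau'}>s'_\tau$. Since $s'_\tau\ge s_\tau\ge s_{\tau'}$, we have $E_{\tau'}(s'_{\tau'})\ge E_{\tau'}(s'_\tau)$. The difference $E_\tau-E_{\tau'}$ is nondecreasing in $s$, so the same inequality holds for $E_\tau$. This contradicts the choice of $s'_\tau$ as the last maximizer.

The map $\tau\mapsto s'_\tau$ is also a left-continuous step function. So the new floor is at least $\tau$ exactly on the slots $t,\dots,s'_\tau$. As $s'_\tau\ge s_\tau$, the floor does not decrease.

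The contribution of level $\tau$ to $H_t$ is
$$(s_\tau-t+1)+|\{q\in B_\tau:d_q>s_\tau\}|-\operatorname{rk}_t(B_\tau).$$
By (1), this gives
$$H_t=\int_0^1\Big(\max_{t-1\le s\le T}E_\tau(s)-E_\tau(s_\tau)\Big)d\tau.$$
Let $E^0_\tau$ and $E_\tau$ be the functions before and after the arrivals and weight increases. Then $E_\tau-E^0_\tau$ is nondecreasing. For $s\ge s_\tau$ we have $E_\tau(s)-E_\tau(s'_\tau)\le0$. For $s<s_\tau$,
$$E_\tau(s)-E_\tau(s'_\tau)\le E_\tau(s)-E_\tau(s_\tau)\le E^0_\tau(s)-E^0_\tau(s_\tau).$$
The old integrand is nonnegative, so the new one is no larger.

Finally, let $\tau=\rho_q>0$, and let $a$ maximize $E_\tau$ on $\{t,\dots,T\}$. Removing $q$ leaves $\operatorname{rk}_{t+1}(B_\tau)$ unchanged. By (1) it must lower this maximum, so $a\ge d_q$. Since $B_\tau$ is dependent, $E_\tau(a)+t\ge1$, which means $E_\tau(a)\ge E_\tau(t-1)$. Thus $a$ is a maximizer on $\{t-1,\dots,T\}$. It follows that $s'_\tau\ge a\ge d_q$, and so $m_q\ge\tau$. ∎

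**Lemma A.2 (Substitutes).** *The following hold after Step 1 of round $t$.*

*(a) If $S\subseteq B-q$, then $F_{t+1}(S+q)-F_{t+1}(S)\ge D_q$.*

*(b) If $S\subseteq B$, then $f_t(S)-f_{t+1}(S)\le\eta$ and $F_t(S)-F_{t+1}(S)\le C(\eta)$.*

*(c) If $\eta>0$, then some $q\in B$ has $\rho_q=v_q=\eta$, and hence $z_q\ge0$.*

*(d) Let $\rho_p<v_p$ and $S\subseteq B-p$. Let $p'$ be an additional packet with deadline $d_p$. Changing its planning weight from $x$ to $x'$, both in $[\rho_p,1]$, changes $f_{t+1}(S+p')$ by $x'-x$ and $F_{t+1}(S+p')$ by $C(x')-C(x)$.*

*Proof.* Spans and circuits refer to $\operatorname{rk}_{t+1}$.

(a) For $\tau\in(\rho_q,v_q]$, the set $(B-q)_\tau$ does not span $q$. Neither does its subset $S_\tau$.

(b) Losing one slot lowers each rank by at most one. For $\tau>\eta$, the set $B_\tau$ has no circuit, so the rank of $S_\tau$ does not change.

(c) Take the lightest packet $q$ of a circuit of $B_\eta$. Then $\rho_q=v_q\ge\eta$, and equality holds by the definition of $\eta$.

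(d) For $\tau>\rho_p$, the set $S_\tau$ is contained in $(B-p)_{\min\{\tau,v_p\}}$, which does not span $p$. Whether an added packet raises the rank depends only on its deadline. So $p'$ adds one to the rank at every level above $\rho_p$ at which it is present. ∎

**Lemma A.3 (Admissibility).** *The pair $(\Phi,x/\Phi)$ is admissible. If the type intervals are nested and valid, so is the pair used by FLOOR$_K$.*

*Proof.* Write $\alpha=\Phi-\varepsilon$ and $C(x)=x/\Phi-\sigma(x)$. Using $\Phi^2=\Phi+1$, the quantity $X$ of (C3) satisfies
$$(X+v-\rho-\alpha v)+\frac{X-\alpha\eta}{\Phi}=\Phi\big(\sigma(v)-\sigma(\eta)-\sigma(\rho)\big)+\varepsilon\Big(v+\frac\eta\Phi\Big).\tag{3}$$
For the first pair, $\varepsilon=0$ and $\sigma\equiv0$. Conditions (C1) and (C2) hold with equality, and (C3) follows from (3) because $3/\Phi<2$.

Now consider FLOOR$_K$, where $\varepsilon\le1/180$. The density lies in $[1/2,2/3]$ and only increases over time.

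*Condition (C1).* Let $M$ be the marked set, and let $\nu(x)$ be the length of $(0,x]\setminus M$. Put $x_0=6^{-K}x$. Since $\int_Md\tau/\tau\le K\ln6=\int_{x_0}^xd\tau/\tau$,
$$|M\cap(0,x_0]|\le x_0\int_{M\cap(0,x_0]}\frac{d\tau}\tau\le x_0\int_{(x_0,x]\setminus M}\frac{d\tau}\tau\le|(x_0,x]\setminus M|.$$
Hence $\nu(x)\ge x_0=30\varepsilon x$. As $1/\Phi-1/2>1/10$,
$$\sigma(x)=\big(1/\Phi-1/2+2\varepsilon\big)\nu(x)-2\varepsilon x\ge\varepsilon x.\tag{4}$$
This is (C1).

*Condition (C2).* A hand-over raises only planning weights that are already positive. So a packet with $v_q>0$ has an active type $i$. By induction over its updates,
$$\lambda_i\le v_q\le u_q\le\tfrac65\lambda_i.$$
Thus $(v_q,5v_q]$ is marked and contains $(v_q,u_q]$. This gives (C2). By Lemma A.2(c), it also shows that $(\eta,5\eta]$ is marked.

*Condition (C3).* If $v>5\eta$, we use $C(\rho)\le\rho$, $c\ge1/2$ and $\alpha\ge8/5$ to get
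$$X+v-\rho-\alpha v\le(2-\alpha)v-\tfrac12(v-\eta)\le0.$$
If $v\le5\eta$, then $\nu(v)\le\nu(\eta)$, so (4) gives $\sigma(v)-\sigma(\eta)\le2\varepsilon(\eta-v)$. The hypothesis of (C3), together with (C1) and $c\ge1/2$, gives
$$\eta\le\alpha\eta-C(\eta)\le\tfrac12(v+\rho)+3b.$$
Therefore $2\eta-\rho\le v+6b$ and $\eta\le v+3b$. The right side of (3) is at most
$$\varepsilon\big[\Phi(2\eta-2v-\rho)+v+\eta/\Phi\big]\le\varepsilon(6\Phi+3/\Phi)b\le12\varepsilon b.$$
It follows that $X+v-\rho-\alpha v\le(3/\Phi+12\varepsilon)b\le2b$. ∎

## Appendix B. Omitted Proofs

### B.1 Proof of Theorem 3.1

The last sentence of the theorem is part of Lemma A.3. To prove the inequality, fix a run and an optimal schedule for its arrivals.

**Booked weights.** Let $\widehat w_q=\max\{w_q,v_q\}$. Validity and the update rules imply the following facts.

- We always have $v_q\le\widehat w_q\le u_q$, and $u_q$ never increases.
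- After Step 1, $b_q\le U_{q,t}-L_{q,t}$.
- Only a hand-over can change a booked weight.

Let $\delta_t\ge0$ be the increase of $\widehat w_g$ in the hand-over of round $t$, and let $\delta_t=0$ if there is none.

**The potential.** Let $o_s$ be the weight of the packet that the optimum sends in slot $s$ if that packet has already arrived, and $0$ otherwise. The analysis maintains:

- a *backup set* $Y\subseteq B$;
- a partial injection $\gamma$ from the remaining slots to $B\setminus Y$, with $d_{\gamma(s)}\ge s$.

We say that $\gamma(s)$ *covers* $s$, and we put $\widehat w_{\gamma(s)}=0$ if $s$ is uncovered. When the first remaining slot is $t$, the potential is
$$\Psi=H_t+\sum_{s\ge t}\big(o_s-\max\{m(s),\widehat w_{\gamma(s)}\}\big)^++\sum_{q\in Y}\big(u_q-\max\{m_q,\widehat w_q\}\big)^+-F_t(Y).$$
The summands of the first sum are the *slot terms*, and those of the second are the *reserves*. The potential is zero before round 1 and after round $T$. We use two facts repeatedly.

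- **(P1)** If $q$ stops covering a slot $s$, the slot term rises by at most $(\widehat w_q-m_q)^+$. This holds because $m(s)\ge m_q$.
- **(P2)** The reserve of $q$ equals $(u_q-m_q)^+-(\widehat w_q-m_q)^+$, and it is at most $u_q-\widehat w_q$.

The *cost* of round $t$ is $o_t+\alpha\delta_t$ plus the change in $\Psi$. We will prove that
$$\text{cost of round }t\le\begin{cases}\alpha\widehat w_{p_t}+14b_{p_t}&\text{if }p_t\text{ is sent},\\0&\text{if nothing is sent.}\end{cases}\tag{5}$$
The booked weights of the sent packets sum to at most $W_{\rm ALG}+\sum_t\delta_t$. So summing (5) over all rounds proves the theorem.

We account for a round in four stages: Step 1, the passing of slot $t$, the transmission, and Step 5.

#### Step 1 and Step 5 cost nothing

If the optimum sends an arriving packet $q$ in slot $s$, set $\gamma(s)=q$. The slot term remains zero. No arriving packet enters $Y$.

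In Step 1, the floor, the planning weights and $c$ can only rise, while the optimistic weights can only fall. Hence the slot terms and reserves do not increase, and $F_t(Y)$ does not decrease. By Lemma A.1, the gap does not increase.

The packets discarded in Step 5 cover no remaining slot and are loops for $\operatorname{rk}_{t+1}$. Discarding them only removes nonnegative terms from $\Psi$.

#### Slot $t$ passes

We pay $o_t$, drop the slot term of $t$, and replace $H_t,F_t$ by $H_{t+1},F_{t+1}$. Packets with deadline $t$ stay in $B$ until Step 5 and keep the value $m_q=m(t)$.

By Lemma A.2(b), the gap rises by at most $\eta-m(t)$, and the credit of $Y$ falls by at most $C(\eta)$. Let $j=\gamma(t)$. Paying $o_t$ and dropping its slot term costs at most $\max\{m(t),\widehat w_j\}$.

If $\widehat w_j\le m(t)$, the total is at most $\eta+C(\eta)$. Otherwise we move $j$ into $Y$. Its reserve is at most $u_j-\widehat w_j$, and the credit rises by at least $D_j$ by Lemma A.2(a). The total is then at most $\eta+C(\eta)+I_j-m(t)$.

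In both cases this stage costs at most
$$\eta+C(\eta)+(J_p-m(t))^+.\tag{6}$$
If $B$ is empty, the stage costs at most zero and (5) holds. From now on, write $f,F,H$ for $f_{t+1},F_{t+1},H_{t+1}$.

#### Deleting a packet

For $0<\rho\le\eta$, let $z^*(\rho)=\max\{z_q:\rho_q\ge\rho\}$, and let $z^*(0)=0$. By Lemma A.2(c), $z^*\ge0$.

**Lemma B.1.** *Any one packet $q$ can be deleted from $B$, with suitable changes to $Y$ and $\gamma$, so that $\Psi$ rises by at most*
$$\widehat w_q-\rho_q+\big(z^*(\rho_q)-z_q\big)^+.$$

*Proof.* By (2), the gap rises by $h=v_q-\rho_q-(v_q-m_q)^+$. Since $\widehat w_q\ge v_q$,
$$h+(\widehat w_q-m_q)^+\le\widehat w_q-\rho_q.\tag{7}$$
If $q\notin Y$, then (P1) and (7) finish the proof.

Suppose that $q\in Y$. Let $y$ be the largest $\tau\in(0,v_q]$ such that $(Y-q)_\tau$ spans $q$, or $0$ if there is none. Then $y\le\rho_q$, and deleting $q$ lowers $F(Y)$ by $C(v_q)-C(y)$. The reserve of $q$ disappears. By (P2) and (7), the potential rises by at most
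$$\widehat w_q-\rho_q-z_q+C(\rho_q)-C(y).\tag{8}$$
If $y=\rho_q$, this suffices.

Otherwise let $Y'=\{x\in Y-q:v_x>y\}$. This set does not span $q$. Take a circuit of $B_{\rho_q}$ through $q$. Some other member $x$ of this circuit is not spanned by $Y'$. It satisfies $v_x\ge\rho_x\ge\rho_q>y$, and therefore $x\notin Y$.

Move $x$ into $Y$, and uncover its slot if it covers one. By (P1) and (P2), the slot terms and reserves rise by at most $(u_x-m_x)^+$. The rank of the backup set rises at every level in $(y,v_x]$, so the credit rises by at least $C(v_x)-C(y)$. The move therefore costs at most
$$z_x-C(\rho_x)+C(y)\le z^*(\rho_q)-C(\rho_q)+C(y).$$
Adding this to (8) proves the lemma. ∎

#### Lazy steps

The test in Step 3 bounds (6) by $\alpha\eta$. If $\eta=0$, this proves (5). Otherwise the sent packet $g$ has $\rho_g=\eta$ and $z_g=z^*(\eta)$. By Lemma B.1, the round costs at most
$$\alpha\eta+\widehat w_g-\eta\le\alpha\widehat w_g,$$
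where we used $\widehat w_g\ge\eta$.

#### Leap steps

Abbreviate $v=v_p$, $\rho=\rho_p$ and $b=b_p$, so that $J_p=v-D_p+3b$. The failed test in Step 3 and (C1) give $J_p>m(t)\ge m_p$. Hence
$$m_p+D_p\le v+3b.\tag{9}$$
We claim that the transmission stage, including the payment $\alpha\delta_t$, costs at most
$$v-\rho+9b.\tag{10}$$

**Case 1: there is no hand-over.** Delete $p$ by Lemma B.1. Since $\widehat w_p\le v+b$, it suffices to show that $z^*(\rho)-z_p\le3b$. We use the inequality $z_q\le(I_q-m_q)^+$, which holds for every $q$.

If $\rho=v$, then $z_p\ge0$ and $J_p=\rho+3b$. Every $q$ with $\rho_q\ge\rho$ has $m_q\ge\rho$ by Lemma A.1. So $z_q\le(J_p-\rho)^+=3b$, as required.

If $\rho<v$, we show that $z^*(\rho)\le J_p-m_p$. This is clear for $\rho=0$. For $\rho>0$, the absence of a hand-over means that $m_p\le m_g+2b_g$. Therefore
$$z^*(\rho)=z_g\le(I_g-m_g)^+\le(J_g-m_p)^+\le J_p-m_p.$$
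Since $z_p\ge I_p-m_p$, we get $z^*(\rho)-z_p\le2b$.

**Case 2: there is a hand-over.** In this case $v_g,\widehat w_g,b_g,m_g$ denote the values before the hand-over.

First delete $g$ by Lemma B.1. Since $\rho_g\ge\rho>0$ and $z_g=z^*(\rho_g)$, this costs at most $\widehat w_g-\rho$. The deletion may move $p$ into $Y$, and below we treat both $p\in Y$ and $p\notin Y$.

Next replace $p$ by the modified packet $g$, which has the same deadline as $p$. The result is the algorithm's new buffer. To prove (10), it remains to show that this replacement costs at most
$$v+9b-\widehat w_g.\tag{11}$$
Lemma A.2(d) gives its effect on $f$ and $F$.

**Case 2a: $v_g\ge m_p$.** The weights of $g$ do not change, so $\delta_t=0$. The gap changes by
$$(v_g-m_p)-(v-m_p)^+-(v_g-v)\le0.$$
From $J_g\le J_p$ and $\rho_g\ge\rho$ we obtain
$$u_g+C(v)-C(v_g)\le v+3b.\tag{12}$$

If $p\in Y$, let $g$ take its place in $Y$. The reserves rise by at most $u_g-\widehat w_g$, and the credit falls by $C(v)-C(v_g)$. By (12), the cost is at most $v+3b-\widehat w_g$.

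If $p\notin Y$, let $g$ cover the slot that $p$ covered, if any. The cost is at most
$$(\widehat w_p-\widehat w_g)^+=\max\{\widehat w_p,\widehat w_g\}-\widehat w_g.$$
By (12) and $c\le2/3$, we have $u_g-v\le3b+\frac23(u_g-v)^+$. Hence $\widehat w_g\le u_g\le v+9b$. Also $\widehat w_p\le v+b$, so (11) holds.

**Case 2b: $v_g<m_p$.** The hand-over condition and Lemma A.1 give $\rho\le\rho_g\le m_g<m_p-2b_g$. Thus
$$v_g-\rho>2b_g-(m_p-v_g)\ge2(u_g-m_p).$$
Since $c\ge1/2$ and $v_g\ge\rho$,
$$C(v_g)-C(\rho)\ge(u_g-m_p)^+.\tag{13}$$

We perform the replacement in two moves.

*First move.* Turn $p$ into a temporary packet whose planning, booked and optimistic weights all equal $\rho$, and place it in $Y$. Since $\rho\le m_p$, it has no reserve, and the gap rises by
$$(v-\rho)-(v-m_p)^+\le m_p-\rho.$$
If $p$ was in $Y$, the credit falls by $D_p$. If it was not, the credit does not fall, and the slot terms rise by at most $(\widehat w_p-m_p)^+$. By (9), this move costs at most
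$$\max\{m_p+D_p,\ \widehat w_p\}-\rho\le v+3b-\rho.$$

*Second move.* Turn the temporary packet into the modified $g$, and keep it in $Y$. Its new planning weight is $v'=\min\{u_g,m_p\}$, and
$$\delta_t=v'-\min\{m_p,\widehat w_g\}\le v'-v_g.$$
The move has four effects.

- The gap falls by $v'-\rho$.
- The credit rises by $C(v')-C(\rho)$.
- A reserve $(u_g-m_p)^+-(\widehat w_g-m_p)^+$ appears.
- We pay $\alpha\delta_t$. Since $v_g>0$, condition (C2) gives $\alpha\delta_t\le\delta_t+C(v')-C(v_g)$.

Their total cost is at most
$$\rho-\widehat w_g+(u_g-m_p)^+-\big(C(v_g)-C(\rho)\big)\le\rho-\widehat w_g,$$
by (13). The two moves together cost at most $v+3b-\widehat w_g$. This proves (11), and hence (10) in all cases.

**The total cost of a leap.** Let $X=v-D_p+C(\eta)$. The failed test in Step 3 and $m(t)\ge\eta$ give $X+3b\ge\alpha\eta$. They also bound (6) by $X+3b$. By (10) and (C3), the round costs at most
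$$X+v-\rho+12b\le\alpha v+14b\le\alpha\widehat w_p+14b.$$
This proves (5) and the theorem. ∎

### B.2 Regret Upper Bounds

**Proof of Theorem 3.2.** For each type, draw in advance an i.i.d. sequence of rewards, to be revealed one per transmission. The mean of its first $n$ entries is farther than $\sqrt{2\Lambda/n}$ from $\mu_i$ with probability at most $2e^{-\Lambda}=1/(KT^2)$. So all intervals are valid with probability at least $1-1/T$, however the arrivals are chosen.

Let $N_i$ be the number of transmissions of type $i$. Since $\sum_iN_i\le T$, the widths of the sent packets sum to at most
$$\sum_{i=1}^K\Big(1+\sum_{1\le n<N_i}2\sqrt{2\Lambda/n}\Big)\le K+4\sqrt{2\Lambda KT}.\tag{14}$$
When the intervals are valid, we apply Theorem 3.1. Otherwise the regret is at most $T$, which adds at most $1$ to its expectation. ∎

**Proof of Corollary 3.3.** Let $V_t$ be the identity matrix plus the sum of $x_qx_q^\top$ over the packets sent before round $t$. Let $\widehat\beta_t$ be the corresponding ridge estimate. We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11).

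- With probability at least $1-1/T$, for all $t\le T$,
$$\|\widehat\beta_t-\beta\|_{V_t}\le\kappa:=1+\sqrt{2\ln T+k\ln(1+T)}.$$
- On every run, $\sum_t\|x_{p_t}\|_{V_t^{-1}}^2\le2k\ln(1+T)$.

Run FLOOR$(\Phi,x/\Phi)$ with the endpoints $\langle\widehat\beta_t,x_q\rangle\pm\kappa\|x_q\|_{V_t^{-1}}$, clipped to $[0,1]$. These intervals are valid on the event above. By Cauchy–Schwarz, the widths of the sent packets sum to at most $2\kappa\sqrt{2kT\ln(1+T)}$. Theorem 3.1 gives the result. ∎

**Proof of Theorem 4.1.** When the intervals are valid, Lemma A.3 lets us apply Theorem 3.1 with $\alpha=\alpha_K$. An inactive type has $L_i=0$ or $U_i>\frac65L_i$, and in both cases $U_i\le6(U_i-L_i)$. So the widths supplied by FLOOR$_K$ sum to at most six times the bound (14). The proof ends as for Theorem 3.2.

With revealed weights, treat each distinct value as a type, and set $L_i=U_i$ to that value when it first appears. All supplied widths are then zero. ∎

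**Proof of Corollary 4.2.** Let $\zeta=\sqrt{\Lambda/n}$. A reward in $[0,1]$ with mean $\mu$ has variance at most $\mu$. By Bernstein's inequality and a union bound, with probability at least $1-1/T$, every type and every $n\le T$ satisfy
$$|\widehat\mu-\mu|\le\sqrt{2\mu}\,\zeta+\zeta^2.$$
Put $\Delta=|\sqrt{\widehat\mu}-\sqrt\mu|$. Then
$$|\widehat\mu-\mu|\ge\Delta\max\{\sqrt\mu,\Delta\}\ge\tfrac34\Delta\sqrt\mu+\tfrac14\Delta^2,$$
which forces $\Delta\le2\zeta$.

We therefore use the intervals $\{x\in[0,1]:|\sqrt x-\sqrt{\widehat\mu}|\le2\zeta\}$, intersected over time. On the event above they are valid. Their points satisfy $|\sqrt x-\sqrt\mu|\le4\zeta$, so their widths are at most $16(\sqrt\mu\,\zeta+\zeta^2)$.

We have $W_{\rm ALG}=\sum_i\mu_iN_i$ and $\alpha_K=\Phi-\varepsilon$. As in the proof of Theorem 4.1,
$$W_{\rm OPT}-\Phi W_{\rm ALG}\le\sum_{i=1}^K\Big(-\varepsilon\mu_iN_i+O\big(\sqrt{\Lambda\mu_iN_i}+\Lambda\log T\big)\Big).$$
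Maximizing over $\mu_iN_i\ge0$ bounds each summand by $O(\Lambda/\varepsilon+\Lambda\log T)$. The failure event adds at most $1$. ∎

### B.3 Proof of Proposition 4.3

**(a)** Let $n=K-1$ and $\xi=\Phi^{-n/2}$. For $0\le j\le n$, let $x_j=(1-\xi)\Phi^j+\xi\Phi^{2j}$. Then
$$\sum_{i<j}(x_{i+1}-\Phi x_i)=\xi(\Phi^{2j}-1)/\Phi.\tag{15}$$
Number the rounds of a block $0,\dots,n$. In round $j$, release a packet of weight $x_j$ with deadline $j$. If $j<n$, also release a packet of weight $x_{j+1}$ with deadline $j+1$. Stop the releases of the block as soon as the algorithm sends a packet before its deadline.

Suppose this happens in round $j<n$. The algorithm gains at most $A=\sum_{i<j}x_i+x_{j+1}$. The optimum gains at least $O=\sum_{i<j}x_{i+1}+x_j+x_{j+1}$. By (15),
$$O-\Phi A=-\xi/\Phi\ge-\xi A.$$

Suppose it never happens. Then we can take $A=\sum_{i\le n}x_i$ and $O=\sum_{i<n}x_{i+1}+x_n$. By (15) and $A\ge\xi\Phi^{2n}$,
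$$O-\Phi A=-\big(\xi+(1-\xi)\Phi^n\big)/\Phi\ge-\Phi^n\ge-\xi A.$$

In both cases $A\ge1$, so $O-\alpha A\ge\Phi-\xi-\alpha>0$. Divide all weights by $x_n$ and repeat the block $\lfloor T/K\rfloor$ times.

**(b)** In every round, release one packet of each type with an immediate deadline. Let $\Delta=\frac1{10}\sqrt{K/T}$. In environment $i$, type $i$ has mean $\Delta$ and all other types have mean $0$. In environment $0$, all means are $0$.

The relative entropy from the law of the history in environment $0$ to its law in environment $i$ is $\Delta^2\,\mathbb E_0[N_i]/2$. Pinsker's inequality and concavity give
$$\frac1K\sum_{i=1}^K\mathbb E_i[N_i]\le\frac TK+\frac{T\Delta}2\sqrt{\frac TK}\le0.55\,T.$$
So in some environment $i$, for every $\alpha\le\Phi$,
$$R_{\alpha,T}\ge\Delta T(1-0.55\,\Phi)\ge\sqrt{KT}/100.\qquad∎$$
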